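# A short proof of the threshold theorem for robust performance metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holzmann and Klar show that a Bayes classifier for a smooth, increasing performance metric thresholds the density ratio $f_1/f_0$ at the quotient of the metric's partial derivatives. They deduce that this threshold stays bounded under class imbalance for robust versions of the Matthews correlation coefficient (MCC), Cohen's $\kappa$ and the F-score. We prove the threshold theorem by comparing the Bayes classifier with one explicit competitor, which takes one derivative in one real variable. For the three robust metrics we also give a direct proof from a tangent-line inequality. It yields the threshold form, the bound and the existence of a deterministic Bayes classifier, for arbitrary class-conditional distributions.

## 1 Introduction

A performance metric in binary classification determines which classifier counts as best. If one class is rare, the best classifier may almost never predict it. Holzmann and Klar (2024), HK in the following, study this effect through the threshold that the Bayes classifier applies to the ratio of the class-conditional densities.

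Their main theorem (HK, Theorem 3) identifies this threshold as a quotient of partial derivatives of the metric. They bound the quotient for three robust metrics (HK, Theorems 6, 8 and 9), and obtain a lower bound on the true positive rate that is free of the class proportion.

Two routes to results of this kind are established. HK follow Yan et al. (2018): they take a Fréchet derivative on a space of classifiers, write down a variational inequality against all competitors, and split the feature space by the sign of the gradient. See also Koyejo et al. (2014) and, for the MCC, Boughorbel et al. (2017). The route of Ramaswamy et al. (2015) is the closest to ours. They show that the attainable confusion matrices form a convex set, apply the first-order optimality condition on it, and then solve the resulting cost-sensitive problem. Their theorem, which includes existence and a converse, also uses a uniqueness lemma and a continuity assumption on the distribution.

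Our proof is a first-order argument as well, but it names the only competitor it needs at the outset. The slope of the metric towards this competitor is the integral of a nonnegative function, and the theorem says precisely that this function vanishes. No function space, set of confusion matrices or auxiliary optimization problem is involved.

For the robust metrics the perturbation can be dropped too. Each has an affine numerator and a concave denominator, so the competitor itself is at least as good as the classifier it came from. This replaces the separate derivative computations in HK, their use of the Banach–Alaoglu theorem, and their lemmas excluding rates on the boundary.

Section 2 shows the idea in a small example, and Section 3 fixes notation. Section 4 contains the threshold theorem and its proof. Section 5 treats the robust metrics, and Section 6 concludes. The appendix deals with deterministic classifiers and with the differentiability assumption.

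We close the introduction with the origins of our tools and further related work. The sign argument in (4.2) is that of Neyman and Pearson (1933), and the competitor is the search direction of Frank and Wolfe (1956). Chernoff and Scheffé (1952) already studied sets that maximize a function of several integrals. Linearizing a ratio goes back to Dinkelbach (1967) and was applied to F-scores by Parambath et al. (2014). Kotłowski (2014) obtains the threshold form for a particular convex metric. Singh and Khim (2022) obtain it for some maximizer of any monotone metric that has one, without a formula for the threshold. Della Vecchia (2026) avoids Fréchet derivatives for linear-fractional metrics when the regression function has a bounded continuous density; that class does not contain the MCC.

## 2 Improving a classifier: A numerical illustration

**Example 1 (Two feature values).** Let $\mathcal X=\{1,2\}$, $f_1=(0.9,\,0.1)$ and $f_0=(0.6,\,0.4)$. As the metric take the product of sensitivity and specificity. The four deterministic classifiers have values $0$, $0$, $0.06$ and $0.36$. The best of them is $\phi=\mathbf 1_{\{1\}}$, with sensitivity $0.9$ and specificity $0.4$.

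At these rates the partial derivatives of the metric are $a=0.4$ and $b=0.9$. The function $k=af_1-bf_0=(-0.18,\,-0.32)$ suggests the competitor $\psi=\mathbf 1(k>0)\equiv0$. Using $\psi$ with probability $t$ and $\phi$ otherwise gives the value
$$
0.9\,(1-t)\,(0.4+0.6\,t)=0.36+0.18\,t-0.54\,t^2 .
$$
The initial slope $0.18$ equals $|k|$ at the one point where $\phi$ and $\psi$ disagree. In general, too, any such disagreement produces a positive slope, so it cannot occur for a Bayes classifier.

## 3 Classifiers, rates and performance metrics

Let the class-conditional distributions $\mathrm P_0,\mathrm P_1$ on a measurable space $\mathcal X$ have densities $f_0,f_1$ with respect to a $\sigma$-finite measure $\mu$. Fix the proportion $\pi\in(0,1)$ of the positive class.

A *classifier* is a measurable map $\phi:\mathcal X\to[0,1]$, the probability of predicting class $1$. It is *deterministic* if its values lie in $\{0,1\}$. Its sensitivity and specificity are
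$$
\pi_{1|1}(\phi)=\int\phi\,f_1\,d\mu,\qquad \pi_{0|0}(\phi)=\int(1-\phi)\,f_0\,d\mu .
$$
A performance metric $M$ assigns to $\phi$ the value
$$
U(\phi)=M\big(\pi_{1|1}(\phi),\pi_{0|0}(\phi),\pi\big).
$$
A *Bayes classifier* maximizes $U$ over all classifiers. We write $\phi_\delta$ for any classifier that, $\mu$-almost everywhere, equals $1$ on $\{f_1>\delta f_0\}$ and $0$ on $\{f_1<\delta f_0\}$. Ties are unrestricted.

## 4 Performance metrics and the form of the Bayes classifier

**Assumption C.** *The map $(\pi_{1|1},\pi_{0|0})\mapsto M(\pi_{1|1},\pi_{0|0},\pi)$ is differentiable on $(0,1)^2$, and both partial derivatives are strictly positive.*

**Theorem 2** (HK, Theorem 3). *Suppose that Assumption C holds, and let $\phi^*$ be a Bayes classifier whose two rates lie in $(0,1)$. Then $\phi^*=\phi_{\delta^*}$ for a threshold satisfying*
$$
\delta^*=\frac{\partial_{\pi_{0|0}}M\big(\pi_{1|1}(\phi_{\delta^*}),\pi_{0|0}(\phi_{\delta^*}),\pi\big)}{\partial_{\pi_{1|1}}M\big(\pi_{1|1}(\phi_{\delta^*}),\pi_{0|0}(\phi_{\delta^*}),\pi\big)} .\tag{4.1}
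$$

*Proof.* Let $a=\partial_{\pi_{1|1}}M$ and $b=\partial_{\pi_{0|0}}M$ at the rates of $\phi^*$. Put $k=af_1-bf_0$ and $\psi=\mathbf 1(k>0)$. Every classifier $\phi$ has $\psi-\phi\ge0$ where $k>0$, and $\psi-\phi\le0$ elsewhere. Thus
$$
a\int(\psi-\phi)f_1\,d\mu-b\int(\psi-\phi)f_0\,d\mu=\int|\psi-\phi|\,|k|\,d\mu .\tag{4.2}
$$
For $t\in[0,1]$, the function $\phi^*+t(\psi-\phi^*)$ is a classifier, and its rates are affine in $t$. Optimality, the chain rule and (4.2) give
$$
0\ \ge\ \frac{d}{dt}\,U\big(\phi^*+t(\psi-\phi^*)\big)\Big|_{t=0+}=\int|\psi-\phi^*|\,|k|\,d\mu .
$$
Hence $\phi^*=\psi$ almost everywhere on $\{k\neq0\}$. As $a>0$, this says that $\phi^*=\phi_{\delta^*}$ with $\delta^*=b/a$, which is (4.1). $\square$

**Remark 3 (The hypotheses).** Two conventions that we state explicitly are introduced by HK within their proof. They maximize over $[0,1]$-valued classifiers, and they assume that $M$ is differentiable. Neither convention can simply be omitted.

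In Example 1 the best deterministic classifier has quotient $b/a=9/4$, yet it predicts class $1$ at a point where $f_1/f_0=3/2$. So the theorem fails for maximizers among deterministic classifiers if there are atoms; compare Narasimhan et al. (2014). Without atoms it holds for these maximizers too (Proposition 6). Example 7 shows that the mere existence of positive partial derivatives is insufficient.

The proof uses only that $M$ is differentiable at the rates of $\phi^*$ and that $a>0$ there.

## 5 Robust performance metrics

HK call $M$ *robust* with constant $c_{\mathrm r}$ if $\partial_{\pi_{0|0}}M/\partial_{\pi_{1|1}}M\le c_{\mathrm r}$ for all rates in $(0,1)$ and all $\pi\le1/2$. We treat their three metrics together. Write
$$
p=\pi_{1|1},\qquad q=1-\pi_{0|0},\qquad \gamma=\pi p+(1-\pi)q .
$$
Each metric, as defined in HK, Section 5, has the form
$$
M=C\,\frac{N(p,q)}{h(\gamma)}\tag{5.1}
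$$
with the following ingredients.

| Metric | $N$ | $h(t)$ | $C$ | $c_{\mathrm r}$ |
|---|---|---|---|---|
| $\mathrm{MCC}_{\mathrm{rb}}$ | $p-q$ | $\sqrt{d+t(1-t)}$ | $h(\pi)$ | $(1+2d)/(2d)$ |
| $\kappa_{\mathrm{rb}}$ | $p-q$ | $d+t(1-\pi)+(1-t)\pi$ | $h(\pi)$ | $(1+d)/d$ |
| $\mathrm F_{\mathrm{rb}}$ | $c+p$ | $d_0+d_1\pi+t$ | $h(\pi)/(1+c)$ | $(1+c)/\min(d_0,\,d_0+d_1-c)$ |

The tuning parameters satisfy $d,d_0>0$, $c,d_1\ge0$ and $d_0+d_1-c>0$. In every case $N$ is affine, and $h$ is positive, smooth and concave on $[0,1]$.

For $(p,q)\in[0,1]^2$ set
$$
a=h(\gamma)\,\partial_pN-\pi N h'(\gamma),\qquad b=-h(\gamma)\,\partial_qN+(1-\pi)N h'(\gamma).\tag{5.2}
$$
By the quotient rule, $\partial_{\pi_{1|1}}M$ and $\partial_{\pi_{0|0}}M$ equal $a$ and $b$ times the common positive factor $C/h(\gamma)^2$.

### 5.1 Bounds for the quotient of partial derivatives

**Theorem 4** (HK, Theorems 6, 8 and 9). *For each of the three metrics, all $\pi\in(0,1)$ and all $(p,q)\in[0,1]^2$, we have $a>0$ and $0\le b\le c_{\mathrm r}\,a$, with $b>0$ if $p>0$. In particular, the metrics satisfy Assumption C and are robust. Moreover, $\mathrm{MCC}_{\mathrm{rb}}$ and $\kappa_{\mathrm{rb}}$ lie in $[-1,1]$ and equal $1$ for perfect classification.*

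*Proof.* Let $T(t)=h(\gamma)+(t-\gamma)h'(\gamma)$ be the tangent to $h$ at $\gamma$. If $N=p-q$, then $\pi N=\gamma-q$ and $(1-\pi)N=p-\gamma$, so that (5.2) becomes
$$
a=T(q),\qquad b=T(p).
$$
For $t\in[0,1]$ we have
$$
\begin{aligned}
\mathrm{MCC}_{\mathrm{rb}}:&\quad 2h(\gamma)\,T(t)=2d+t(1-\gamma)+(1-t)\gamma\in[2d,\,2d+1],\\
\kappa_{\mathrm{rb}}:&\quad T(t)=h(t)\in[d,\,d+1].
\end{aligned}
$$
This gives the bounds for these two metrics. For $\mathrm F_{\mathrm{rb}}$, formula (5.2) reads
$$
a=(1-\pi)d_0+\pi(d_0+d_1-c)+(1-\pi)q,\qquad b=(1-\pi)(c+p).
$$
Hence $a\ge\min(d_0,\,d_0+d_1-c)$ and $0\le b\le1+c$, with $b>0$ if $p>0$.

For the range, let $N=p-q$ and write $\gamma$ as a convex combination:
$$
\gamma=\begin{cases}|N|\cdot\pi+q\cdot1+(1-p)\cdot0,& p\ge q,\\ |N|\cdot(1-\pi)+p\cdot1+(1-q)\cdot0,& p<q.\end{cases}
$$
The difference $h(1-\pi)-h(\pi)$ is $0$ for $\mathrm{MCC}_{\mathrm{rb}}$ and $(1-2\pi)^2$ for $\kappa_{\mathrm{rb}}$. Concavity and positivity of $h$ therefore give $h(\gamma)\ge|N|\,h(\pi)$, that is, $|M|\le1$. At $(p,q)=(1,0)$ we have $N=1$ and $\gamma=\pi$, so $M=1$. $\square$

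### 5.2 Existence and sensitivity of Bayes classifiers

Theorems 2 and 4 together give the guarantee of HK: a Bayes classifier with rates in $(0,1)$ has threshold at most $c_{\mathrm r}$. The following argument reaches a stronger conclusion without Theorem 2.

**Theorem 5.** *Let $M$ be one of the three robust metrics, and let $\mathrm P_0$, $\mathrm P_1$ and $\pi\in(0,1)$ be arbitrary.*

1. *Every Bayes classifier is of the form $\phi_{\delta^*}$, where $\delta^*\in[0,c_{\mathrm r}]$ satisfies (4.1). Its sensitivity is at least $\mathrm P_1(f_1>c_{\mathrm r}f_0)$.*
2. *A deterministic Bayes classifier exists. Consequently, part 1 also applies to every maximizer among deterministic classifiers.*

*Proof.* The classifier $\phi\equiv0$ has $N\ge0$, so in maximizing $U$ we need only consider classifiers with $N\ge0$. Let $\phi$ be one of them, take $a,b$ from (5.2) at its rates, and put $\psi=\mathbf 1(af_1>bf_0)$. Mark the quantities belonging to $\psi$ by a tilde.

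The concave function $h$ lies below its tangent at $\gamma$, and $N\ge0$. Therefore
$$
\begin{aligned}
\frac{h(\gamma)h(\tilde\gamma)}{C}\,\big(U(\psi)-U(\phi)\big)
&=\tilde N h(\gamma)-Nh(\tilde\gamma)\\
&\ge(\tilde N-N)\,h(\gamma)-Nh'(\gamma)\,(\tilde\gamma-\gamma)\\
&=a(\tilde p-p)-b(\tilde q-q)\\
&=\int|\psi-\phi|\,|af_1-bf_0|\,d\mu .
\end{aligned}\tag{5.3}
$$
The third line is (5.2), since $N$ and $\gamma$ are affine in $(p,q)$. The last line is the sign identity (4.2), which holds for any real $a,b$.

If $\phi$ is a Bayes classifier, the integral in (5.3) must vanish. Hence $\phi=\phi_{b/a}$, and $b/a\in[0,c_{\mathrm r}]$ by Theorem 4. In particular $\phi=1$ almost everywhere on $\{f_1>c_{\mathrm r}f_0\}$. This proves part 1.

In general, (5.3) gives $U(\psi)\ge U(\phi)$. So $\sup U$ is approached by classifiers $\mathbf 1(f_1>\delta_nf_0)$, and after passing to a subsequence the $\delta_n$ are monotone. The sets $\{f_1>\delta_nf_0\}$ are then nested, so their indicators converge pointwise to an indicator. The rates converge by dominated convergence, and $M$ is continuous on $[0,1]^2$. The limit thus attains $\sup U$, which proves part 2. $\square$

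The existence results in HK, Appendix A.4, are stated for randomized classifiers and distinct, mutually absolutely continuous distributions. For $\mathrm F_{\mathrm{rb}}$ they assume $c=0$ and a condition on the range of $f_1/f_0$. These hypotheses place the optimal rates in $(0,1)$, so that the threshold theorem applies. Theorem 5 does not require interior rates and needs none of them.

## 6 Conclusions

Linearizing a metric at a classifier produces one threshold rule, and comparison with this rule suffices for the theorems above. For a general smooth metric, a small step towards the rule proves the threshold theorem. For the robust MCC, Cohen's $\kappa$ and F-score the full step can be taken, which also gives existence and makes randomization unnecessary.

The proof of Theorem 5 uses only the form (5.1), the bounds on $a$ and $b$, and the existence of a classifier with $N\ge0$. It applies unchanged to further metrics with these properties.

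## Appendix: Additional technical material for Section 4

### A.1 Deterministic classifiers

**Proposition 6.** *If $\nu=\mathrm P_0+\mathrm P_1$ has no atoms, then Theorem 2 also holds for every maximizer $\phi^*$ of $U$ among deterministic classifiers whose rates lie in $(0,1)$.*

*Proof.* We use the theorem of Sierpiński (1922): under a finite atomless measure $\nu$, a measurable set $A$ has measurable subsets of every measure in $[0,\nu(A)]$.

Define $a,b,k,\psi$ as in the proof of Theorem 2, and let $I=\int|\psi-\phi^*|\,|k|\,d\mu$. Partition $\mathcal X$ into $n$ sets of $\nu$-measure $2/n$. One of them, say $B_n$, carries at least $I/n$ of this integral.

Let $\phi^{(n)}$ equal $\psi$ on $B_n$ and $\phi^*$ elsewhere. This classifier is deterministic, and each of its rates is within $2/n$ of the corresponding rate of $\phi^*$. Differentiability of $M$ and the sign argument of (4.2) give
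$$
0\ge U(\phi^{(n)})-U(\phi^*)=\int_{B_n}|\psi-\phi^*|\,|k|\,d\mu+o(1/n)\ge I/n+o(1/n).
$$
Hence $I=0$, and the conclusion follows as before. $\square$

### A.2 The role of differentiability

**Example 7 (Positive partial derivatives do not suffice).** On $\mathcal X=[0,4]$ with Lebesgue measure, let $f_0=1/4$ and $f_1=\frac13\mathbf 1_{[0,3]}$. With $s=\pi_{1|1}-2/3$ and $t=\pi_{0|0}-1/2$, define
$$
M=s+t+\frac{st}{2\sqrt{s^2+t^2}},
$$
and set $M=0$ at $s=t=0$. Both partial derivatives exist everywhere and are at least $1/2$. At $s=t=0$ both equal $1$.

Since $f_0\ge\frac34f_1$, every classifier satisfies $t\le-3s/4$. As $M$ increases in $t$, it follows that $M\le s/4-3|s|/10\le0$. So $\phi^*=\mathbf 1_{[0,2]}$, for which $s=t=0$, is a Bayes classifier. Equation (4.1) would force $\delta^*=1$, but $\phi^*=0$ on $(2,3)$, where $f_1>f_0$.
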